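# A SHORT PROOF OF THE IMPROVED RATE OF DISTRIBUTED RANDOM RESHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study distributed random reshuffling (D-RR) for $n$ agents, each holding $m$ smooth, strongly convex losses. The agents communicate through a symmetric stochastic matrix with spectral gap $1-\lambda>0$. The main theorem of Sharma, Li and Joshi states that, with suitable decreasing step-sizes, the mean squared error after $T$ epochs is $\mathcal O\big(\frac{1}{(1-\lambda)mnT^2}+\frac{1}{(1-\lambda)^3m^2T^2}\big)$, up to higher order terms. We give a short, self-contained proof that also removes one factor $1/(1-\lambda)$ from each term. The proof compares D-RR with a copy of itself whose gradients are frozen at the optimum, and it needs only one scalar recursion. As a complement, we recover their rate in $m$, $n$ and $T$ for the gradient tracking variant on smooth nonconvex losses bounded below, though not its stated dependence on $\lambda$ in general.

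***Index Terms*—** distributed optimization, random reshuffling, spectral gap, gradient tracking

## 1. INTRODUCTION

Suppose that $n$ agents, who can talk only to their neighbors in a graph, want to solve

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)\triangleq\frac1m\sum_{j=1}^m f_{i,j}(x),\tag{1}$$

where only agent $i$ has access to $f_{i,1},\dots,f_{i,m}$. In random reshuffling (RR), an agent visits each of its samples once per epoch, in random order. Huang et al. [1] combined RR with neighbor averaging to obtain D-RR. Huang, Zhou and Pu [2] added gradient tracking to obtain GT-RR. Sharma, Li and Joshi [3] then stated bounds for both methods that improve as $n$ grows. Our subject is their main result [3, Theorem 1], on D-RR for strongly convex losses.

The only route to this theorem that we know is the one indicated in [3]: repeat the analysis of [1] with a sharper bound on the shuffling variance. That analysis [1, Lemmas 5–12] derives coupled recursions for the error of the network average and for the consensus error. It merges them into a Lyapunov function with a step-size dependent weight, and bounds this function within and across epochs. It then substitutes the bound into the consensus recursion, and substitutes the outcome into the recursion for the average.

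On a single machine, by contrast, Mishchenko, Khaled and Richtárik [4] need only one recursion. They compare the iterates with points obtained by accumulating gradients at the optimum. They later extended this comparison to federated learning, where exact averaging once per epoch acts as a nonexpansive map on the stacked iterates [5]. This raises two questions.

1. Does one recursion also suffice on a general network?
2. Which of the factors $1/(1-\lambda)$ in [3] are needed?

**Table 1:** Mean squared error of D-RR for smooth, strongly convex components and decreasing step-sizes, without higher order terms.

| Work | Rate | Argument |
|---|---|---|
| [1] | $\mathcal O\left(\frac{1}{(1-\lambda)^3mT^2}\right)$ | coupled recursions, Lyapunov function, two substitutions |
| [3] | $\mathcal O\left(\frac{1}{(1-\lambda)mnT^2}+\frac{1}{(1-\lambda)^3m^2T^2}\right)$ | that of [1], with a sharper variance bound |
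| Theorem 1 | $\mathcal O\left(\frac{1}{mnT^2}+\frac{\lambda^2}{(1-\lambda)^2m^2T^2}\right)$ | one recursion and one explicit sum |

### Contributions

We prove [3, Theorem 1] under its own assumptions, in the stronger form shown in Table 1. The proof rests on the choice of comparison sequence. In [1], all agents are compared with one common point, so their disagreement must be tracked separately. We let the comparison points disagree, and mix them with the same matrix as the iterates. Mixing then cannot increase the distance between the two sequences, so the one-step inequality of [4] applies unchanged. The spectral gap enters only through a geometric series.

The one-step inequality is due to [4], and its use on stacked iterates to [5]. The gain of $1/n$ from independent permutations is the observation of [3]; see also [6] for methods with a server. Larsson and Michelusi [7] also treat a whole decentralized step as a contraction, comparing gradient descent and diffusion with their fixed points.

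Separately, we use frozen gradients to analyze GT-RR on nonconvex losses. This gives the rate of [3, Theorem 2] in $m$, $n$ and $T$. It gives the stated dependence on $\lambda$ only under additional conditions, which Remarks 3 and 4 discuss. The proof of Theorem 1 does not use this part.

## 2. ALGORITHM AND THEORETICAL RESULTS

We stack the agents' vectors as the rows of $\mathbf x\in\mathbb R^{n\times d}$, and use the normalized inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm. Step $j\in\{0,\dots,m-1\}$ of epoch $t$ has index $k=mt+j$ and step-size $a_k=\alpha_t$. If $\pi^i$ is the permutation of agent $i$ in that epoch, we set

$$F_k(\mathbf x)\triangleq\frac1n\sum_{i=1}^n f_{i,\pi^i_j}(x_i).$$

In our inner product, row $i$ of $\nabla F_k(\mathbf x)$ is $\nabla f_{i,\pi^i_j}(x_i)$.

> **Algorithm 1** D-RR [1]
>
> **Input:** starting points $\mathbf x^0$, weight matrix $W$, step-sizes $\{\alpha_t\}$.
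>
> **For** $t=0,\dots,T-1$:
>
> 1. The agents draw independent, uniformly random permutations of $\{1,\dots,m\}$.
> 2. For $k=mt,\dots,mt+m-1$, set $\mathbf x^{k+1}=W\big(\mathbf x^k-a_k\nabla F_k(\mathbf x^k)\big)$.
>
> **Output:** the rows $x_{i,T}$ of $\mathbf x^{mT}$.

### 2.1. Assumptions

The setting is that of [3]. Let $J=\mathbf 1\mathbf 1^\top/n$.

**Assumption 1** (Network). $W$ is nonnegative and symmetric, $W\mathbf 1=\mathbf 1$, and $\lambda\triangleq\|W-J\|_2<1$.

**Assumption 2** (Smoothness). Every $f_{i,j}$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 3** (Strong Convexity). Every $f_{i,j}$ is $\mu$-strongly convex, with $\mu>0$.

We write

$$\tilde\sigma^2(x)\triangleq\frac1{mn}\sum_{i,j}\|\nabla f_{i,j}(x)-\nabla f_i(x)\|^2.$$

Under Assumption 3, let $x^*$ be the minimizer of $f$, and let $\mathbf x^*$ have all rows equal to $x^*$. Put $\kappa=L/\mu$, $R=\|\mathbf x^0-\mathbf x^*\|$, $\tilde\sigma_*^2=\tilde\sigma^2(x^*)$ and $\sigma_*^2=\frac1{mn}\sum_{i,j}\|\nabla f_{i,j}(x^*)\|^2$.

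### 2.2. Convergence Results

**Theorem 1** (Strongly Convex Case). *Let Assumptions 1–3 hold. Run D-RR with $\alpha_t=\frac{\theta}{m\mu(t+K)}$, where $\theta\ge3$ and $K\ge\max\big\{1,\frac{\theta\kappa}{m},\frac1{m(1-\lambda)}\big\}$. Then for every $T\ge0$,*

$$\frac1n\sum_{i=1}^n\mathbb E\|x_{i,T}-x^*\|^2\le\frac{16\kappa\theta^2}{\mu^2(T+K)^2}\left(\frac{\tilde\sigma_*^2}{mn}+\frac{9\lambda^2\sigma_*^2}{(1-\lambda)^2m^2}\right)+2\left(\frac{K}{T+K}\right)^{\theta}R^2.\tag{2}$$

**Remark 1.** The last term is $\mathcal O(T^{-\theta})$, and $1-\lambda\le1$. So (2) implies [3, Theorem 1], which takes $\theta>12$ and a suitable $K$. Every $K\ge1$ allowed by the step-size condition [1, (14)] is allowed here. Moreover, the $1/(mnT^2)$ term no longer depends on the network.

**Remark 2.** The network term in (2) has the right order. Suppose $0<\lambda<1$ and $W\mathbf b=\lambda\mathbf b$ with $\|\mathbf b\|=1$. Take $d=1$, $f_{i,j}(x)=\frac\mu2x^2-b_ix$ and $\mathbf x^0=0$, so that $x^*=0$ and $\sigma_*=1$. Then $\mathbf x^k=c_k\mathbf b$, where $c_{k+1}=\lambda\big((1-\mu a_k)c_k+a_k\big)$. Since $a_k\to0$ and $a_k/a_{k+1}\to1$, we get $c_k/a_k\to\lambda/(1-\lambda)$. The error is therefore asymptotic to $\frac{\theta^2\lambda^2}{\mu^2(1-\lambda)^2m^2T^2}$.

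The factor $1/n$ comes from the following elementary bound, a variant of [4, Lemma 1] and [3, Lemma 2.1]. We prove it in Section 3.1.

**Lemma 2.1.** *Fix $x\in\mathbb R^d$ and an epoch, and let $S_j=\frac1n\sum_{i=1}^n\sum_{l<j}\nabla f_{i,\pi^i_l}(x)-j\nabla f(x)$. Then $S_m=0$, and $\mathbb E\|S_j\|^2\le m\tilde\sigma^2(x)/n$ for $0\le j\le m$.*

We turn to GT-RR [2, Algorithm 1] with a constant step-size $\alpha$. Its tracker $\mathbf y^k$ restarts in every epoch. With $\mathbf g^k=\nabla F_k(\mathbf x^k)$, the method is

$$\mathbf x^{k+1}=W(\mathbf x^k-\alpha\mathbf y^k),\qquad \mathbf y^k=\begin{cases}\mathbf g^k&\text{if } m\mid k,\\ W\mathbf y^{k-1}+\mathbf g^k-\mathbf g^{k-1}&\text{otherwise.}\end{cases}\tag{3}$$

Let $\bar x_t$ be the average of the rows of $\mathbf x^{mt}$. Define

$$\underline f=\frac1{mn}\sum_{i,j}\inf f_{i,j},\qquad c=\|(I-J)\mathbf x^0\|,\qquad A=f(\bar x_0)-\underline f+Lc^2.$$

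**Theorem 2** (Nonconvex Case). *Let Assumptions 1 and 2 hold, and let $T\ge1$. Put $\tau=\frac2{1-\lambda}$ if $W\succeq0$, and $\tau=\frac2{(1-\lambda)^2}$ otherwise. Let $B=\tau+\sqrt{m/n}$, and define $\alpha$ by $\frac1{\alpha L}=4(m+\tau)+3(mB^2T)^{1/3}$. Then GT-RR satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le18LA\left(\frac1{(mnT^2)^{1/3}}+\Big(\frac{\tau}{mT}\Big)^{2/3}\right)+\frac{24LA(m+\tau)}{mT}.\tag{4}$$

**Remark 3.** This proves the nonconvex rate in [3, Table 1], where network factors are suppressed. The bound displayed in [3, Theorem 2] has leading terms $((1-\lambda)mnT^2)^{-1/3}+((1-\lambda)m^2T^2)^{-1/3}$. It follows from (4) when $W\succeq0$ and $m(1-\lambda)\ge n$. We do not claim it in general, and the next result shows an obstruction.

**Proposition 2.2.** *Let $n=2$, $m=d=1$, $\lambda\in[\frac12,1)$, $W=J+\lambda(I-J)$ and $T\ge\frac1{1-\lambda}$. For every constant step-size $\alpha>0$, there are nonnegative $1$-smooth losses and starting points with $A\le4$ for which (3) gives*

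$$\min_{t<T}|f'(\bar x_t)|^2\ge\frac{1}{64\,((1-\lambda)T)^{2/3}}.$$

**Remark 4.** So for $W\succeq0$, the factor $(1-\lambda)^{-2/3}$ in (4) cannot in general be lowered to the $(1-\lambda)^{-1/3}$ that appears in [2, 3]. This conclusion concerns the restarted method (3), with a constant step-size and a bound that are both uniform over all problems with $L=1$ and $A\le4$. It says nothing about varying step-sizes.

## 3. PROOFS

### 3.1. Proof of Lemma 2.1

Let $\xi_{i,l}=\nabla f_{i,\pi^i_l}(x)-\nabla f_i(x)$, so that $S_j=\frac1n\sum_i\sum_{l<j}\xi_{i,l}$. We have $\sum_{l<m}\xi_{i,l}=0$, which gives $S_m=0$. By symmetry, it also gives $(m-1)\,\mathbb E\langle\xi_{i,l},\xi_{i,l'}\rangle=-\mathbb E\|\xi_{i,l}\|^2\le0$ for $l\ne l'$. Terms from different agents are independent and have mean zero. So no cross term has positive expectation, and

$$\mathbb E\|S_j\|^2\le\frac1{n^2}\sum_i\sum_{l<j}\mathbb E\|\xi_{i,l}\|^2=\frac{j\,\tilde\sigma^2(x)}{n}.\qquad\blacksquare$$

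### 3.2. Proof of Theorem 1

Run D-RR from the optimum, with the same permutations and with all gradients evaluated at the optimum:

$$\mathbf z^0=\mathbf x^*,\qquad\mathbf z^{k+1}=W\big(\mathbf z^k-a_k\nabla F_k(\mathbf x^*)\big).$$

**Step 1: $\mathbf z^k$ stays near $\mathbf x^*$.** Since $W\mathbf x^*=\mathbf x^*$ and $W^r=J+(W-J)^r$ for $r\ge1$,

$$\mathbf x^*-\mathbf z^k=\sum_{s<k}a_sJ\nabla F_s(\mathbf x^*)+\sum_{r=1}^k a_{k-r}(W-J)^r\nabla F_{k-r}(\mathbf x^*).$$

The two sums are orthogonal, because $J(W-J)=0$.

For the first sum, apply Lemma 2.1 at $x^*$, where $\nabla f(x^*)=0$. Completed epochs contribute zero, and the contribution of the current epoch has second moment at most $a_k^2m\tilde\sigma_*^2/n$.

In the second sum, the epoch numbers of steps $k-r$ and $k$ differ by at most $1+r/m$. Hence $a_{k-r}/a_k\le1+\frac{1+r/m}{K}\le2+(1-\lambda)r$. Also, $\mathbb E\|\nabla F_s(\mathbf x^*)\|^2=\sigma_*^2$ for every $s$. By Minkowski's inequality, the root mean square of this sum is at most

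$$a_k\sigma_*\sum_{r\ge1}\big(2+(1-\lambda)r\big)\lambda^r=\frac{3\lambda a_k\sigma_*}{1-\lambda}.$$

Therefore

$$\mathbb E\|\mathbf z^k-\mathbf x^*\|^2\le a_k^2V,\qquad V\triangleq\frac{m\tilde\sigma_*^2}{n}+\frac{9\lambda^2\sigma_*^2}{(1-\lambda)^2}.\tag{5}$$

**Step 2: $\mathbf x^k$ follows $\mathbf z^k$.** This is the computation of [4, Theorem 1]. Fix $k$, and let $D(\mathbf u,\mathbf v)=F_k(\mathbf u)-F_k(\mathbf v)-\langle\nabla F_k(\mathbf v),\mathbf u-\mathbf v\rangle$. Since $F_k$ is $L$-smooth and $\mu$-strongly convex, it satisfies the textbook inequalities [8, Section 2.1]

$$\mu\|\mathbf u-\mathbf v\|^2\le2D(\mathbf u,\mathbf v)\le L\|\mathbf u-\mathbf v\|^2,\qquad\|\nabla F_k(\mathbf u)-\nabla F_k(\mathbf v)\|^2\le2LD(\mathbf u,\mathbf v).$$

Put $\mathbf p=\nabla F_k(\mathbf x^k)-\nabla F_k(\mathbf x^*)$. The definition of $D$ gives

$$\langle\mathbf p,\mathbf x^k-\mathbf z^k\rangle=D(\mathbf z^k,\mathbf x^k)+D(\mathbf x^k,\mathbf x^*)-D(\mathbf z^k,\mathbf x^*).$$

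We have $\|W\|_2=1$, and $a_kL\le1$ because $K\ge\theta\kappa/m$. So, for every outcome of the permutations,

$$\begin{aligned}\|\mathbf x^{k+1}-\mathbf z^{k+1}\|^2&\le\|\mathbf x^k-\mathbf z^k-a_k\mathbf p\|^2\\&\le\|\mathbf x^k-\mathbf z^k\|^2-2a_kD(\mathbf z^k,\mathbf x^k)+2a_kD(\mathbf z^k,\mathbf x^*)-2a_k(1-a_kL)D(\mathbf x^k,\mathbf x^*)\\&\le(1-\mu a_k)\|\mathbf x^k-\mathbf z^k\|^2+La_k\|\mathbf z^k-\mathbf x^*\|^2.\end{aligned}\tag{6}$$

**Step 3: solving the recursion.** Let $\delta_t=\mathbb E\|\mathbf x^{mt}-\mathbf z^{mt}\|^2$ and $q_t=(1-\mu\alpha_t)^m$. Taking expectations in (6), inserting (5) and iterating over one epoch gives

$$\delta_{t+1}\le q_t\delta_t+(1-q_t)\kappa V\alpha_t^2.$$

Let $\rho=\frac{\alpha_{t+1}}{\alpha_t}=\frac{t+K}{t+K+1}\in[\frac12,1)$. Then $q_t\le e^{-\theta/(t+K)}\le\rho^\theta\le\rho^3$. It follows that

$$7q_t+(1-q_t)\le1+6\rho^3=7\rho^2-(1-\rho)(2\rho-1)(3\rho+1)\le7\rho^2.$$

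Induction from $\delta_0=R^2$ now yields

$$\delta_t\le\Big(\frac K{t+K}\Big)^\theta R^2+7\kappa V\alpha_t^2.$$

Finally, (5) gives $\mathbb E\|\mathbf x^{mT}-\mathbf x^*\|^2\le2\delta_T+2V\alpha_T^2$. Since $\kappa\ge1$, this proves (2). $\blacksquare$

### 3.3. Proof of Theorem 2

Here we freeze the gradients at the start of each epoch. We combine the epoch-wise descent argument of [4] with a small-gain estimate in the spirit of [9].

For $k$ in epoch $t$, let $\mathbf u^k=\mathbf x^k-J\mathbf x^{mt}$ and $\mathbf h^k=\nabla F_k(J\mathbf x^{mt})$, so that $\|\mathbf g^k-\mathbf h^k\|\le L\|\mathbf u^k\|$. Let $\Delta_t=\mathbb Ef(\bar x_t)-\underline f\ge0$. The permutations of epoch $t$ are independent of $\bar x_t$, and smoothness gives $\|\nabla f_{i,j}\|^2\le2L(f_{i,j}-\inf f_{i,j})$. Hence

$$\mathbb E\,\tilde\sigma^2(\bar x_t)\le\mathbb E\|\mathbf h^k\|^2\le2L\Delta_t.\tag{7}$$

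Fix $N\le T$. Let $G^2=\sum_{t<N}\mathbb E\|\nabla f(\bar x_t)\|^2$, and define a seminorm on random sequences by $|\mathbf v|^2=\frac1m\sum_{k<mN}\mathbb E\|\mathbf v^k\|^2$.

**Step 1: disagreement.** By (3), $\mathbf g^s$ enters $\mathbf y^s$ with coefficient $I$. For $l\ge1$, it enters $\mathbf y^{s+l}$ with coefficient $W^l-W^{l-1}$ until its epoch ends, and with coefficient zero afterwards. Thus

$$\mathbf x^k=W^k\mathbf x^0-\alpha\sum_{r=1}^k\big(W^r-\nu_{k,r}(I-W)W^{r-1}\big)\mathbf g^{k-r}$$

for deterministic integers $0\le\nu_{k,r}\le r-1$. On $\mathbf 1^\perp$, the matrix in parentheses has eigenvalues $w^r-\nu_{k,r}(1-w)w^{r-1}$ with $|w|\le\lambda$. Their moduli are at most $\beta_r=2r\lambda^{r-1}$.

If $W\succeq0$, we may take $\beta_r=\lambda^{(r-1)/2}$ instead. Indeed, both terms of the difference then lie in $[0,w^{(r-1)/2}]$, because $(r-1)(1-w)w^{(r-1)/2}\le2ye^{-y}\le1$ for $y=(r-1)(1-\sqrt w)$.

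In both cases $\sum_{r\ge1}\beta_r\le\tau$. The triangle inequality for $|\cdot|$, applied to the shifts of $\mathbf g$, gives

$$|(I-J)\mathbf u|\le\frac{c}{\sqrt{m(1-\lambda)}}+\alpha\tau\big(|\mathbf h|+L|\mathbf u|\big).\tag{8}$$

**Step 2: the average.** Since $J\mathbf y^s=J\mathbf g^s$, we have $J\mathbf u^k=-\alpha\sum_{s=mt}^{k-1}J\mathbf g^s$. Write $\mathbf g^s=\mathbf h^s+(\mathbf g^s-\mathbf h^s)$. For the first part, use Lemma 2.1 conditionally on $\bar x_t$, together with (7). For the second, use Cauchy–Schwarz. This gives

$$|J\mathbf u|\le\alpha mG+\alpha\sqrt{m/n}\,|\mathbf h|+\alpha mL|\mathbf u|.$$

Add (8), and absorb the terms in $|\mathbf u|$ using $\alpha L(m+\tau)\le\frac14$. After squaring,

$$|\mathbf u|^2\le\frac{16}3\left(\frac{c^2}{m(1-\lambda)}+\alpha^2m^2G^2+\alpha^2B^2|\mathbf h|^2\right).\tag{9}$$

**Step 3: descent.** Write $\bar x_{t+1}=\bar x_t-m\alpha v_t$. The vectors $v_t$ and $\nabla f(\bar x_t)$ are the averages of $\mathbf g^k$ and $\mathbf h^k$, respectively, over the agents and over epoch $t$. So $\|v_t-\nabla f(\bar x_t)\|^2\le\frac{L^2}m\sum_{k=mt}^{mt+m-1}\|\mathbf u^k\|^2$. Since $m\alpha L\le1$, smoothness gives

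$$f(\bar x_{t+1})\le f(\bar x_t)-\frac{m\alpha}2\|\nabla f(\bar x_t)\|^2+\frac{m\alpha}2\|v_t-\nabla f(\bar x_t)\|^2.$$

Summing and taking expectations, $\Delta_N\le\Delta_0-\frac{m\alpha}2G^2+\frac{m\alpha L^2}2|\mathbf u|^2$. Our step-size satisfies $\alpha Lm\le\frac14$, $\frac{\alpha L}{1-\lambda}\le\frac18$ and $m(\alpha L)^3B^2\le\frac1{27T}$. Inserting (9) and (7) therefore yields

$$\Delta_N+\frac{m\alpha}3G^2\le A+\frac1{2T}\sum_{t<N}\Delta_t.$$

By induction, $\Delta_N\le2A$ for all $N\le T$. Taking $N=T$ then gives $G^2/T\le6A/(m\alpha T)$. Substituting $\alpha$ and using $B^{2/3}\le\tau^{2/3}+(m/n)^{1/3}$ proves (4). $\blacksquare$

### 3.4. Proof of Proposition 2.2

For $m=1$, we have $\mathbf y^k=\mathbf g^k$ at every step. Let $\varepsilon=((1-\lambda)T)^{-1/3}\le1$.

If $\alpha\le(1-\lambda)\varepsilon$, take $f_1(x)=f_2(x)=\varepsilon^2x^2/4$ and start both agents at $2/\varepsilon$. Then $A=1$ and $\alpha\varepsilon^2T\le1$. Hence $f'(\bar x_t)=\varepsilon(1-\alpha\varepsilon^2/2)^t\ge\varepsilon/2$ for $t<T$.

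Otherwise, put $s=\lambda\varepsilon$ and $g=(1-\lambda)\varepsilon/\alpha<1$. Take $f_1(x)=\frac12(x-s-g)^2$ and $f_2(x)=\frac14(x+s+2g)^2$, and start at $(s,-s)$. Then $A=f(0)+s^2\le4$. The local gradients are $(-g,g)$, so the gradient step leads to $(\varepsilon,-\varepsilon)$, and mixing returns the agents to $(s,-s)$. Thus $\bar x_t=0$ for all $t$, while $|f'(0)|=s/4\ge\varepsilon/8$. $\blacksquare$

## 4. CONCLUSION

For smooth, strongly convex components, the analysis of D-RR reduces to the single-machine argument once the comparison sequence is mixed together with the iterates. This proves the main theorem of [3] without a Lyapunov function or a recursion for the consensus error. It also makes the $1/(mnT^2)$ term independent of the network and gives the right order for the network term. For nonconvex losses, our results leave open whether varying step-sizes can improve the dependence of GT-RR on the spectral gap.

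## 5. REFERENCES

[1] K. Huang, X. Li, A. Milzarek, S. Pu, and J. Qiu, "Distributed random reshuffling over networks," *IEEE Transactions on Signal Processing*, vol. 71, pp. 1143–1158, 2023. Numbering follows arXiv:2112.15287.

[2] K. Huang, L. Zhou, and S. Pu, "Distributed random reshuffling methods with improved convergence," arXiv:2306.12037, 2023.

[3] P. Sharma, J. Li, and G. Joshi, "On improved distributed random reshuffling over networks," in *IEEE ICASSP*, 2024, doi:10.1109/ICASSP48485.2024.10447202.

[4] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *Advances in Neural Information Processing Systems*, vol. 33, pp. 17309–17320, 2020.

[5] K. Mishchenko, A. Khaled, and P. Richtárik, "Proximal and federated random reshuffling," in *International Conference on Machine Learning*, 2022, pp. 15718–15749.

[6] C. Yun, S. Rajput, and S. Sra, "Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond," in *International Conference on Learning Representations*, 2022.

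[7] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: A contraction mapping framework," *IEEE Open Journal of Signal Processing*, 2025, arXiv:2503.14353.

[8] Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[9] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, vol. 27, no. 4, pp. 2597–2633, 2017.
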